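# A Complexity Dichotomy for Multi-block Calibration with Overlapping Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-block calibration, each block of computer model parameters is fitted to its own subset of the data, and the subsets overlap. Existing convergence guarantees assume inequalities along the iterates that generally cannot be checked in advance. We show that the worst-case behavior is decided by the overlap pattern, which records where each block acts and which data it uses. A graph test classifies every pattern as coherent or incoherent. Consider nonnegative losses with Lipschitz gradients and bounded initial values. For a coherent pattern of depth $h$, the block-wise gradient method brings all block gradients below $\epsilon$ in $O(\epsilon^{-2^h})$ steps, and in high dimension no randomized algorithm has a better order. For every incoherent pattern, reaching a fixed accuracy takes a number of simulator queries exponential in the block dimension, even with strongly convex losses. For strongly convex losses we also find where this failure begins. It is at condition number $(\gamma+1)/(\gamma-1)$, where $\gamma^2-1$ is a chi-square radius of the blocks' data weights. Below that value the method converges linearly with small steps, and above it the exponential bound holds. For linear simulators, the same value separates bounded from unbounded worst-case estimation error.

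**Key words:** computer model calibration, overlapping data, oracle complexity, potential games

## 1. Introduction

The parameters of a computer model often belong to particular operating conditions. In a building simulator, some describe cooling, some describe heating, and others matter all year. Jeong et al. (2023) proposed to give each block of parameters its own loss, computed from its own portion of the data, and to decrease these losses in turn. They called the procedure multi-block calibration (M-BC).

Because the losses differ, progress by one block can undo progress by another. The guarantees of Jeong et al. control this through conditions on the iterates, such as a requirement that the other blocks' updates do not raise a block's loss. They note that these conditions can rarely be verified, and they leave the competing case open. They also identify the justification of weights for overlapping data as a difficulty.

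A modeler must assign data to parameters before running the simulator. The question is therefore which assignments are safe, what calibration costs when they are, and whether a better algorithm could rescue the others. We answer it for every assignment, for unconstrained parameters and exact derivatives. Our contributions are as follows.

- **Safe patterns and their cost.** For a coherent pattern of depth $h$ and smooth nonnegative losses, M-BC needs $O(\epsilon^{-2^h})$ steps. No convexity is required, and the block order and inner iteration counts are arbitrary. In high dimension this order is optimal among all randomized algorithms.
- **Hardness of all other patterns.** Every incoherent pattern admits strongly convex losses on which any algorithm needs $e^{\Omega(d)}$ queries at a fixed accuracy, where $d$ is the block dimension.
- **An exact tolerance.** A convex program in the data weights gives the critical condition number $\kappa^*$ of a pattern. For strongly convex losses, small-step M-BC converges linearly below $\kappa^*$. Above $\kappa^*$ the exponential bound holds, and M-BC can diverge on a linear model with scalar blocks.
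- **Statistical consequences and a repair.** For correctly specified linear models, the worst-case mean squared error is finite below $\kappa^*$ and infinite above it. Every unweighted pattern can be made coherent without changing which data can affect which estimates.

Section 2 describes applications, and Section 3 reviews earlier work. Section 4 formulates the problem, and Section 5 states the results. Section 6 evaluates the criteria for a building energy schedule, and Section 7 concludes. The Appendix contains the proofs.

## 2. Applications

### 2.1. Motivating Application: Building Energy Model

The building model of Jeong et al. (2023) has global, cooling and heating blocks. They are fitted to the whole year, March–November and November–April, respectively. If each block acts only in its own months, the pattern is coherent.

Physical effects need not respect the schedule. Solar transmittance is listed among the cooling parameters, although a window also admits sunlight in January. If a simulator includes that effect and the cooling block still ignores January, the pattern is incoherent. Section 6 computes the consequences.

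### 2.2. Other Applications

Wind farm models have a directed structure. Parameters of upwind turbines affect downwind measurements, but may be fitted to upwind data alone. Staged calibration of components and then of a system is similar. These settings give coherent patterns of depth greater than one. Incoherent patterns also arise when mutually dependent blocks weight their shared observations in different proportions.

## 3. Literature Review

### 3.1. Statistical Calibration Studies

Bayesian calibration (Kennedy and O'Hagan 2001) and $L_2$ calibration (Tuo and Wu 2015) fit all parameters through one criterion. Modular and cut inference (Liu et al. 2009, Plummer 2015) withhold some data from some parameters to limit the effect of model error. M-BC allows such restrictions to run in several directions at once. Our results determine when the resulting estimating equations are tractable.

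### 3.2. Other Related Studies

M-BC is a learning dynamic in a game. Its depth-one coherent case is a weighted potential game (Monderer and Shapley 1996), where the $O(\epsilon^{-2})$ bound follows from the standard descent argument. Other sufficient conditions use monotonicity (Rosen 1965, Parise and Ozdaglar 2019) or the spectral radius of a matrix of coupling constants (Bertsekas and Tsitsiklis 1989; see also Sharma 2025). Coupling constants do not record that the losses share data, so they cannot distinguish coherent from incoherent patterns.

The closest structural results concern finite cost-sharing games. Chen et al. (2010) and Gopalakrishnan et al. (2014) show that a sharing rule guarantees pure equilibria exactly when it is a generalized weighted Shapley value, which has a hierarchical potential structure. Coherence is an analogous notion for data weights. Those papers study existence, whereas we study query complexity and quantify how much incoherence can be tolerated.

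Our polynomial lower bound amplifies the theorem of Carmon et al. (2020). The exponential bound builds on the hidden-path method of Hirsch et al. (1989) and its Euclidean version by Rubinstein (2016). The geometry is related to Lin and Sternfeld (1985), and the randomization argument follows Woodworth and Srebro (2016). Bernasconi et al. (2026) prove a $2^{d^{\Omega(1)}}$ bound for smooth fixed points, with smoothness constants that grow with $d$. We need dimension-free constants, so we give a separate construction. We borrow the device, used there and by Bernasconi and Castiglioni (2026), of pairing a fixed-point residual with the difference of two players' variables.

Anagnostides et al. (2026) find a computational transition at a contraction threshold in performative prediction. Our duality argument is in the spirit of exact scaled small-gain tests in robust control (Megretski and Treil 1993, Shamma 1994). To our knowledge, the classification of patterns, the exponents $2^h$ and the formula for $\kappa^*$ are new.

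## 4. Problem Formulation

### 4.1. Multi-block Parameter Calibration

Let $\theta=(\theta_1,\dots,\theta_B)$, with $\theta_b\in\mathbb R^{p_b}$ and $p=\sum_b p_b$. Partition the observations into *regimes* $J_1,\dots,J_R$ of sizes $n_r$, so that each data block is a union of regimes. In regime $r$, the simulator $\eta$ depends only on the blocks in a nonempty set $S_r$. We say that these blocks *act* on $r$. Put $\mathcal R_b=\{r:b\in S_r\}$ and

$$
f_r(\theta)=\frac1{n_r}\sum_{j\in J_r}\big(y_j-\eta(x_j,\theta)\big)^2,\qquad
F_b=\sum_{r\in\mathcal R_b}w_{br}f_r,\qquad G_b=\nabla_{\theta_b}F_b .
$$

The weights are nonnegative, satisfy $\sum_r w_{br}=1$, and vanish for $r\notin\mathcal R_b$. Block $b$ *uses* regime $r$ if $w_{br}>0$. Omitting regimes on which $b$ does not act leaves the minimization over $\theta_b$ unchanged. The losses of Jeong et al. (2023) are *unweighted*, meaning that $w_{br}$ is proportional to $n_r$ on the regimes that $b$ uses.

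A point is *$\epsilon$-calibrated* if $\|G_b(\theta)\|\le\epsilon$ for all $b$, and *calibrated* if this holds with $\epsilon=0$. Norms are Euclidean.

A *query* at $\theta$ returns the values and all derivatives of every $f_r$ there. Our hard instances have positive smooth $f_r$. They are realized by taking $y_j=0$ and $\eta(x_j,\cdot)=\sqrt{f_r}$ on $J_r$. The lower bounds therefore also cover algorithms that see the individual simulator outputs.

### 4.2. Overlap Patterns

The *overlap pattern* consists of the sets $S_r$ and the weights $w_{br}$. For $a\ne b$, draw an arc $a\to b$ if $a$ acts on a regime that $b$ uses. A *component* is a strongly connected component of this graph. Its *level* is the largest number of components met by a directed path ending in it. The *depth* $h$ is the largest level.

**Definition 1.** A pattern is *coherent* if, for each component $\mathcal C$, there are numbers $\pi_b>0$ and $v^{\mathcal C}_r\ge0$ such that

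$$
w_{br}=\pi_b\,v_r^{\mathcal C}\qquad\text{for all } b\in\mathcal C,\ r\in\mathcal R_b. \tag{1}
$$

Otherwise it is *incoherent*.

For unweighted losses, (1) has a simple form: **within each component, a regime is used by all of the blocks that act on it or by none of them.** This condition is necessary because $\pi_b>0$. It is sufficient because we can take $v_r^{\mathcal C}=n_r$ on the regimes that $\mathcal C$ uses and zero elsewhere.

## 5. Convergence Properties and Complexity of Multi-block Calibration

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the pattern and on the constants $\nu$ and $\kappa$ introduced below. They never depend on $\epsilon$, the block dimensions or the simulator.

### 5.1. Multi-block Calibration Algorithm

**Algorithm 1 (M-BC).**

1. Start at $\theta=0$.
2. Visit every block once, in any order. At block $b$, repeat $\theta_b\leftarrow\theta_b-\alpha G_b(\theta)$ while $\|G_b(\theta)\|>\epsilon$. This inner loop may be cut off after any positive number of steps.
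3. Stop if the sweep made no step. Otherwise return to Step 2.

Fix $\nu\in(0,1/2]$. A step is *admissible* if $\alpha\ge\nu$ and it decreases $F_b$ by at least $\nu\alpha\|G_b\|^2$. We also consider the *fixed-count version*, which starts anywhere and takes exactly $M_b$ steps at each visit to block $b$.

### 5.2. Convergence Analysis

**Assumption 1.** Each $f_r$ is nonnegative, has a 1-Lipschitz gradient, and satisfies $f_r(0)\le1$.

A general Lipschitz constant $L$ and initial bound $\Delta$ are handled by replacing $\epsilon$ with $\epsilon/\sqrt{L\Delta}$. Under Assumption 1, every step size in $[\nu,1]$ is admissible.

**Assumption 2.** Each $f_r$ is twice continuously differentiable, and its Hessian in the blocks $S_r$ has all eigenvalues in $[1/\kappa,1]$.

**Theorem 1 (Dichotomy).** Fix an overlap pattern of depth $h$.

(a) Suppose that the pattern is coherent and Assumption 1 holds. For every $\epsilon\in(0,1]$, Algorithm 1 with admissible steps stops at an $\epsilon$-calibrated point after at most $C\epsilon^{-2^h}$ steps.

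(b) Suppose that the pattern is coherent, $\epsilon$ is small enough, and the block dimensions are large enough in terms of $\epsilon$. Any randomized algorithm that finds an $\epsilon$-calibrated point with probability at least $2/3$ on every instance satisfying Assumption 1 needs $c\epsilon^{-2^h}$ queries in the worst case.

(c) Suppose that the pattern is incoherent. There are $\epsilon_0>0$ and $\kappa<\infty$ for which the following holds when all blocks have a sufficiently large dimension $d$. Consider the instances that satisfy Assumptions 1 and 2 and have a calibrated point in the unit ball. Any randomized algorithm that finds an $\epsilon_0$-calibrated point with probability at least $2/3$ on each of them needs $e^{d/1000}$ queries in the worst case.

With a fixed step size, the number of gradient evaluations in Algorithm 1 has the same order as the number of steps. Thus M-BC has optimal order on every pattern that admits a dimension-free guarantee under Assumption 1.

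Competition among the losses is not itself the obstacle. In a coherent pattern, one block may repeatedly raise another's loss. If every block uses exactly the data on which it acts, with unweighted losses, then $h=1$ and M-BC is block coordinate descent on the pooled loss. The three numerical examples in Section 6.1 of Jeong et al. (2023) have this pattern.

The exponent doubles with each level because upstream blocks can travel far and inflate downstream losses. If the losses are also uniformly bounded, the proof of (a) shows that completing the components in order of level takes only $O(\epsilon^{-2})$ steps.

**Corollary 1 (Repair).** In an unweighted pattern, let each block also use every regime on which it acts and which some block of its component uses. The new pattern is coherent. Reachability in the graph and the set of regimes used by each component are unchanged.

We next measure how far a pattern is from coherence. For $v\in(0,\infty)^R$, define

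$$
P_b(v)=\sum_{r\in\mathcal R_b}v_r,\qquad Q_b(v)=\sum_{r\in\mathcal R_b}\frac{w_{br}^2}{v_r},\qquad
\gamma^2=\inf_{v}\max_b P_b(v)Q_b(v). \tag{2}
$$

This is a geometric program, so it is convex in the variables $\log v_r$. With $\bar v_{br}=v_r/P_b(v)$,

$$
P_bQ_b-1=\sum_{r\in\mathcal R_b}\frac{(w_{br}-\bar v_{br})^2}{\bar v_{br}}. \tag{3}
$$

Hence $\gamma^2-1$ measures, in chi-square divergence, how well one weighting of the data can represent all the blocks. Define

$$
\kappa^*=\frac{\gamma+1}{\gamma-1},\qquad\text{with }\kappa^*=\infty\text{ if }\gamma=1 .
$$

**Lemma 1.** A pattern is coherent if and only if $\gamma=1$.

**Theorem 2 (Critical condition number).** Fix a pattern and $\kappa\ge1$.

(a) If $\kappa<\kappa^*$, every instance satisfying Assumption 2 has a unique calibrated point $\theta^*$. There is $\lambda_0>0$, depending only on the pattern and $\kappa$, such that the fixed-count version with step sizes $\lambda/M_b$, $0<\lambda\le\lambda_0$, satisfies
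$$\|\theta^k-\theta^*\|\le C(1-c\lambda)^k\|\theta^0-\theta^*\|$$
after $k$ sweeps in any orders. If instead each step updates a uniformly random block, any fixed step size in $(0,1]$ gives linear convergence in mean square.

(b) If $\kappa>\kappa^*$, the conclusion of Theorem 1(c) holds with this $\kappa$ and some $\epsilon_0>0$.

(c) Let $\kappa>\kappa^*$, let all blocks be scalar, and let $n_r\ge|S_r|$. There is a linear simulator satisfying Assumption 2 that has a unique calibrated point for all data, but on which the fixed-count version diverges from almost every start. This holds for every fixed block order, all $M_b$ and all fixed step sizes $\alpha_b\in(0,1]$. It also holds for exact block minimization.

### 5.3. Statistical Properties of the Calibrated Parameters

Suppose that $\eta$ is linear in $\theta$ and $y_j=\eta(x_j,\theta^\circ)+\varepsilon_j$. The errors are independent, with mean zero and variance $\sigma^2>0$. Write $\hat\theta$ for the calibrated point and $n_{\min}=\min_r n_r$.

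**Corollary 2.** If $\kappa<\kappa^*$, every design satisfying Assumption 2 has
$$\mathbb E\|\hat\theta-\theta^\circ\|^2\le C\sigma^2p/n_{\min}.$$
If $\kappa>\kappa^*$, the blocks are scalar and the sizes $n_r\ge|S_r|$ are fixed, this error is unbounded over the designs that satisfy Assumption 2 and have a unique calibrated point.

On all of these designs, pooled least squares has mean squared error at most $2\kappa\sigma^2p/n_{\min}$. The unbounded error is therefore caused by the assignment of data to blocks.

## 6. Case Study: Building Energy Schedule

First consider two blocks that act on all the data. Block 1 uses everything, and block 2 uses a fraction $\phi\in(0,1)$. With $v=(1-s,s)$, the two products in (2) are

$$
\frac{\phi^2}{1-s}+\frac{(1-\phi)^2}{s}\qquad\text{and}\qquad\frac1{1-s}.
$$

The second is increasing in $s$. The first is decreasing until after they cross at $s=(1-\phi)/2$. Thus

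$$
\gamma^2=\frac2{1+\phi}. \tag{4}
$$

As $\phi$ increases from 0 to 1, $\kappa^*$ increases from $3+2\sqrt2$ to infinity. For comparison, Assumption 2 permits curvature $1/\kappa$ and coupling $(1-1/\kappa)/2$. A spectral-radius test with these constants certifies only $\kappa<3$, whatever the overlap.

Table 1 gives the schedule of Section 2.1, with months treated as equally long and with the cooling block acting all year.

**Table 1.** Weights for the building schedule. A dash means that the block does not act.

| Regime | Global | Cooling | Heating |
|---|---|---|---|
| December–February | 1/4 | 0 | 1/2 |
| March, April, November | 1/4 | 1/3 | 1/2 |
| May–October | 1/2 | 2/3 | – |

There is one component, and the zero entry makes it incoherent. Merging the last two regimes and applying Cauchy–Schwarz to the first two blocks gives $\gamma^2\ge8/7$, by (4) with $\phi=3/4$. The choice $v=(8,17,39)$ gives $\gamma^2<1.149$. Therefore $28<\kappa^*<30$.

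Letting the cooling block use the winter data, as in Corollary 1, gives $\kappa^*=\infty$. These statements concern the schedule. We do not claim that a particular building simulator satisfies Assumption 2.

## 7. Conclusion

For smooth nonnegative losses, the overlap pattern determines the worst-case tractability of multi-block calibration. Coherent patterns have dimension-free complexity $\Theta(\epsilon^{-2^h})$, attained by M-BC. All other patterns have exponential complexity. Under strong convexity, (2) gives the condition number at which that difficulty begins.

These are worst-case results, and a particular simulator with an incoherent pattern may still be easy to calibrate. We have not treated $\kappa=\kappa^*$, parameter constraints or inexact gradients. It also remains open how close to $\kappa^*$ cyclic exact block minimization is guaranteed to converge.

## Appendix. Proofs

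A nonnegative function $g$ with a 1-Lipschitz gradient satisfies $\|\nabla g\|^2\le2g$, as one sees by taking a gradient step of size one. In particular, $\sqrt g$ is 1-Lipschitz. We fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$.

### A.1. Proofs of Theorem 1(a) and Corollary 1

Fix a component $\mathcal C$. Set $v_r^{\mathcal C}=0$ on regimes where no block of $\mathcal C$ acts, and rescale (1) so that $\sum_r v_r^{\mathcal C}=1$. Put $\Phi=\sum_r v^{\mathcal C}_rf_r$.

For $b\in\mathcal C$, the function $F_b-\pi_b\Phi$ does not depend on $\theta_b$. Moreover, $\Phi$ depends only on blocks in $\mathcal C$ and blocks with an arc into $\mathcal C$. It is nonnegative, has a 1-Lipschitz gradient, and satisfies $\Phi(0)\le1$.

Let $\Lambda$ be the total length of all steps taken in components of lower level. It is finite by induction on the level. Steps in $\mathcal C$ decrease $\Phi$, and a lower-level step of length $s$ raises $\sqrt\Phi$ by at most $s$. No other step changes $\Phi$. Hence $\sqrt\Phi\le1+\Lambda$ throughout the run, and the total increase of $\Phi$ is at most $2(1+\Lambda)\Lambda$.

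A step of length $s=\alpha\|G_b\|$ in $\mathcal C$ decreases $\Phi$ by at least $\nu\epsilon s/\pi_b$. Since $\Phi\ge0$, the total length of the steps in $\mathcal C$ is at most $C(1+\Lambda)^2/\epsilon$. By induction, this length is at most $C\epsilon^{-(2^j-1)}$ at level $j$.

Every step has length at least $\nu\epsilon$, so there are at most $C\epsilon^{-2^h}$ steps. A sweep without a step certifies that the point is $\epsilon$-calibrated. ∎

For Corollary 1, suppose that $b$ starts to use a regime $r$ already used by $b'$ in its component. Any new arc $a\to b$ has $a\in S_r$, so $a=b'$ or $a\to b'$ was already an arc. There was also a path from $b'$ to $b$. Reachability and the components are therefore unchanged, and the all-or-none condition now holds. ∎

### A.2. Proof of Theorem 1(b)

We use Theorem 2 of Carmon et al. (2020). For all $\Delta,\tau>0$, in sufficiently high dimension, and for any randomized algorithm with access to all derivatives, there is a smooth $g$ with the following properties. Its gradient is 1-Lipschitz, $g(0)-\inf g\le\Delta$, and the median number of queries until $\|\nabla g\|\le\tau$ is at least a universal constant times $\Delta/\tau^2$. At the cost of one query, we may shift $g$ so that $g(0)=\Delta$ and hence $g\ge0$.

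**A gate.** Let $Z(s)=\int_0^s\zeta(u-1)\,du$. For a smooth $g\ge0$ with a 1-Lipschitz gradient and $g(0)\le\Delta$, define

$$
\tilde g(x,y)=g(y)-\Delta\,\zeta(x/\sqrt\Delta)\,Z(g(y)/\Delta),\qquad x\in\mathbb R .
$$

Then $\tilde g\ge0$, $\tilde g(0,0)=0$, and $\tilde g(x,\cdot)=g$ for $x\ge\sqrt\Delta$. Where $Z'$ or $Z''$ is nonzero, we have $g\le2\Delta$ and so $\|\nabla g\|^2\le4\Delta$. Differentiating twice shows that $\|\nabla^2\tilde g\|$ is bounded by a universal constant.

**The instance.** Let $\tau=C_1\epsilon$, with $C_1$ chosen below, and assume $\tau\le\min(1/16,1/B)$. Define

$$
\Delta_1=1,\qquad L_j=\frac{\Delta_j}{4\tau}\ge4,\qquad \Delta_{j+1}=\frac{L_j^2}{4}.
$$

The quantity $\Delta_j/(8\tau)^2$ is squared at each stage, so $\Delta_h/(8\tau)^2=(8\tau)^{-2^h}$.

For $j<h$, put $g_j(x)=2\tau\sqrt{1+(x-L_j)^2}$. Then $g_j(0)\le\Delta_j$ and $|g_j''|\le1$. Also, $|g_j'(x)|\le\tau$ implies $x\ge L_j-1$. Let $g_h$ be the unknown function above, with $\Delta=\Delta_h$. The gate $\tilde g_j$ is formed with $\Delta_j$.

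Choose a simple directed path $b_1\to\dots\to b_k$ that meets $h$ components and ends on entering the last. Let $r_1$ be used by $b_1$, and let $r_i$ witness the arc $b_{i-1}\to b_i$. Write $x_i$ for the first coordinate of $\theta_{b_i}$ when $i<k$, and put $x_k=\theta_{b_k}$.

Set $\phi_1=g_1(x_1)$. For $i\ge2$, set $\phi_i=\tilde g_j(x_{i-1},x_i)$ if $b_i$ enters the $j$th component, and $\phi_i=(x_i-x_{i-1})^2/2$ otherwise. For a small enough constant $c_0$, the losses

$$
f_r=c_0\Big(1+\sum_{i:\,r_i=r}\phi_i\Big)
$$

respect the pattern and satisfy Assumption 1.

**Calibrated points.** The $x_i$ part of $G_{b_i}$ equals

$$
c_0\big(w_{b_ir_i}\,\partial_{x_i}\phi_i+w_{b_ir_{i+1}}\,\partial_{x_i}\phi_{i+1}\big),
$$

with the second term absent for $i=k$. If $b_{i+1}$ enters a new component, then $w_{b_ir_{i+1}}=0$, since otherwise $b_{i+1}\to b_i$. If it does not, then $\partial_{x_i}\phi_{i+1}=-\partial_{x_{i+1}}\phi_{i+1}$. Backward induction gives a constant $C_1$ such that every $\epsilon$-calibrated point has $\|\partial_{x_i}\phi_i\|\le\tau$ for all $i$.

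We now argue forward along the path. If the entry term of component $j<h$ agrees with $g_j$, its entry variable is at least $L_j-1$. Its exit variable is then at least $L_j-1-B\tau\ge L_j/2=\sqrt{\Delta_{j+1}}$, so the next entry term agrees with $g_{j+1}$. Consequently $\|\nabla g_h(x_k)\|\le\tau$.

Each simulator query can be answered with one query to $g_h$. The cited theorem gives the lower bound $c\Delta_h/\tau^2\ge c\epsilon^{-2^h}$. ∎

### A.3. Proof of Lemma 1

Suppose that $\gamma=1$, and take a minimizing sequence in (2). By (3), $v_r/P_b\to w_{br}$ for all $r\in\mathcal R_b$. If regime $r$ witnesses $a\to b$, then $P_b/P_a\le P_b/v_r$ stays bounded. Within a component, all ratios $P_b/P_a$ are therefore bounded above and below.

After rescaling $v$ and passing to a subsequence, $P_b\to1/\pi_b\in(0,\infty)$ throughout that component. Then $v_r\to w_{br}/\pi_b$ for $r\in\mathcal R_b$, which gives (1).

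Conversely, suppose that the pattern is coherent. A regime is used by at most one component, because two blocks using it have arcs in both directions. Put $v_r=\delta^jv_r^{\mathcal C}$ if $r$ is used by a component $\mathcal C$ of level $j$. Put $v_r=\delta^{h+1}$ if $r$ is unused.

Let $b$ lie at level $j$. A regime in $\mathcal R_b$ that $b$ does not use is either unused or used at a higher level. Hence $P_b=\delta^j(1/\pi_b+O(\delta))$ and $Q_b=\delta^{-j}\pi_b$. Letting $\delta\to0$ gives $\gamma=1$. ∎

### A.4. Proof of Theorem 2(a)

From now on, put $m=(1+1/\kappa)/2$ and $q=(\kappa-1)/(\kappa+1)$. Then $\kappa<\kappa^*$ is equivalent to $q\gamma<1$, and $\kappa>\kappa^*$ is equivalent to $q\gamma>1$.

Choose $v$ with $\rho:=q\max_b\sqrt{P_bQ_b}<1$, and define $\|x\|_v^2=\sum_b\|x_b\|^2/Q_b$. Assumption 2 gives $\nabla_{S_r}f_r=m(\theta_{S_r}-E_r(\theta_{S_r}))$, where $E_r$ is $q$-Lipschitz. Thus

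$$
G=m(I-\Gamma),\qquad \Gamma_b=\sum_{r\in\mathcal R_b}w_{br}E_{r,b}.
$$

Let $\mathsf d$ denote the difference between values at two points. By Cauchy–Schwarz,

$$
\|\mathsf d\Gamma\|_v^2\le\sum_r v_r\|\mathsf dE_r\|^2\le q^2\sum_bP_b\|\mathsf d\theta_b\|^2\le\rho^2\|\mathsf d\theta\|_v^2 . \tag{5}
$$

So $\Gamma$ is a contraction, and its fixed point $\theta^*$ is the unique calibrated point.

Put $U=I-\Gamma$, which is 2-Lipschitz in $\|\cdot\|_v$, and $\mu=\lambda m$. Let $\Delta$ be the largest $\|\cdot\|_v$ distance reached during a sweep from its starting point $\theta$. Each point of the sweep equals $\theta-\mu DU(\theta)$ up to an error of norm at most $2\mu\sqrt B\Delta$. Here $D$ multiplies each block by a number in $[0,1]$, and $D=I$ at the end of the sweep.

If $\mu\le1/(4\sqrt B)$, it follows that $\Delta\le2\mu\|U(\theta)\|_v\le4\mu\|\theta-\theta^*\|_v$. The sweep therefore multiplies the distance to $\theta^*$ by at most

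$$
1-\mu(1-\rho)+8\sqrt B\mu^2 .
$$

This is at most $1-\mu(1-\rho)/2$ when $\mu\le(1-\rho)/(16\sqrt B)$.

A single step of size $\alpha\le1$ replaces $\theta_b$ by $(1-\alpha m)\theta_b+\alpha m\Gamma_b(\theta)$. For a uniformly random block, convexity and (5) show that the expected squared distance is multiplied by at most $1-\alpha m(1-\rho^2)/B$. ∎

### A.5. A Singular Linear Model

The next lemma shows that the bound (5) cannot be improved. Matrices indexed by subsets of blocks are padded with zeros, and $D_r=\operatorname{diag}(w_{br})_b$.

**Lemma 2.** Suppose that $q\gamma>1$. There are a set $\mathcal A$ of blocks and symmetric matrices $H_r$ on $S_r\cap\mathcal A$, with eigenvalues in $(1/\kappa,1)$, such that $A=\sum_rD_rH_r$ has the following properties on $\mathbb R^{\mathcal A}$.

(i) Its kernel is spanned by a vector $t$ with positive entries and $\|t\|\le1$.

(ii) If $\ell\ne0$ and $\ell^\top A=0$, there are a regime $r_0$ and blocks $a,b\in S_{r_0}\cap\mathcal A$ with

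$$
\beta:=\frac{\ell_bw_{br_0}}{t_b}-\frac{\ell_aw_{ar_0}}{t_a}\ne0 .
$$

*Proof. Step 1: duality.* Choose $q'<q$ with $q'\gamma>1$. Let $\mathcal K$ be the set of nonnegative pairs $(\tau,\xi)$, with $\xi_{rb}$ indexed by $b\in S_r$, such that

$$
\sum_b\tau_b=1,\qquad \tau_b\le\Big(\sum_r w_{br}\sqrt{\xi_{rb}}\Big)^2\quad\text{for all }b. \tag{6}
$$

The last expression is a nonnegative combination of geometric means, so it is concave. Hence $\mathcal K$ is closed and convex. Define $\psi_r=\sum_{b\in S_r}(q'^2\tau_b-\xi_{rb})$, and note that $\psi_r\le1$.

Given $v>0$, choose $b$ with $P_bQ_b\ge\gamma^2$. Set $\tau_b=1$, $\xi_{rb}=(w_{br}/(v_rQ_b))^2$, and all other entries to zero. This point belongs to $\mathcal K$ and satisfies

$$
\sum_r v_r\psi_r=q'^2P_b-1/Q_b>0 .
$$

Apply the minimax theorem of Sion (1958) to this bilinear function on $\mathcal K$ and the compact convex set $\{v:v_r\ge\delta,\ \sum_r v_r=1\}$. We obtain one point of $\mathcal K$ with $\sum_r v_r\psi_r\ge0$ for every such $v$. Testing the vertices gives $\psi_r\ge-O(\delta)$ for all $r$. These points are bounded, so a limit as $\delta\to0$ satisfies (6) and $\psi_r\ge0$ for all $r$.

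*Step 2: a null vector.* Put $t_b=\sqrt{\tau_b}$. By decreasing the numbers $\sqrt{\xi_{rb}}$, we obtain vectors $e_r$ with

$$
\sum_r w_{br}e_{rb}=t_b,\qquad \|e_r\|\le q'\|t_{S_r}\| .
$$

A multiple of the identity or of a Householder reflection gives a symmetric $E_r$ with $\|E_r\|\le q'$ and $E_rt_{S_r}=e_r$. The matrices $H_r=m(I-E_r)$ have eigenvalues in $(1/\kappa,1)$, and $\sum_rD_rH_rt=0$.

In the graph induced on the support of $t$, let $\mathcal A$ be a strongly connected component with no incoming arc. The equations indexed by $\mathcal A$ involve no nonzero entry of $t$ outside $\mathcal A$. We may therefore restrict $t$ and all $H_r$ to $\mathcal A$. This preserves the eigenvalue bounds and the identity $At=0$.

*Step 3: a one-dimensional kernel.* Define symmetric matrices $K_r$ on $S_r\cap\mathcal A$ by

$$
(K_rx)_b=\frac1{t_b}\sum_{a\in S_r\cap\mathcal A}\Big(\frac{x_b}{t_b}-\frac{x_a}{t_a}\Big),
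$$

and put $\bar K=\sum_rD_rK_r$. Suppose that $\bar Kx=0$. If $b$ maximizes $x_b/t_b$, so does every $a\in\mathcal A$ with $a\to b$. By strong connectivity, the kernel of $\bar K$ is spanned by $t$.

Some minor of order $|\mathcal A|-1$ of $A+s\bar K$ is thus a nonzero polynomial in $s$. Replacing $H_r$ by $H_r+sK_r$, for a suitable small $s$, proves (i).

*Step 4: imbalance.* Suppose that (ii) fails. Then $\ell_bw_{br}/t_b$ has a common value $v_r$ over $b\in S_r\cap\mathcal A$. Change the sign of $\ell$ so that some entry is positive.

If $\ell_b>0$ and regime $r$ witnesses $a\to b$ within $\mathcal A$, then $v_r>0$ and hence $\ell_a>0$. Strong connectivity gives $\ell>0$. The numbers $v_r$ are then nonnegative and not all zero, so

$$
0=\ell^\top At=\sum_r v_r\,t^\top H_rt>0 ,
$$

a contradiction. ∎

### A.6. A Smooth Map with a Hidden Fixed Point

**Lemma 3.** For all large $d$, there is a random smooth map $T:\mathbb R^d\to\mathbb R^d$ with $\|T\|\le1$ whose first two derivatives are bounded in operator norm by a universal constant. Any algorithm making at most $e^{d/1000}$ queries to $T$ and all its derivatives outputs a point with $\|z-T(z)\|\le1/8$ with probability less than $1/2$.

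*Proof. The path.* Let $K=512$, $J=K+1$, $D=J+K$, $n=\lceil e^{d/1000}\rceil+1$ and $N=nD+1$. Split the coordinates into $K$ groups, each of size at most $2d/K$. Draw $u_0$ uniformly from $\{\pm d^{-1/2}\}^d$. For $1\le i\le N$, obtain $u_i$ from $u_{i-1}$ by resampling group $i\bmod K$.

Then $\|u_i\|=1$ and $\|u_i-u_{i-1}\|\le1/8$. If $j\ge i+K$, then $u_j$ is uniform and independent of $u_0,\dots,u_i$. By Hoeffding's inequality, the event

$$
\mathcal E=\{\,|\langle u_i,u_j\rangle|\le1/8\ \text{ whenever }|i-j|\ge K\,\}
$$

fails with probability at most $(N+1)^2e^{-d/128}=o(1)$.

For $s\in[i,i+1]$, put $u(s)=\zeta(s-i)u_i+(1-\zeta(s-i))u_{i+1}$. Extend this smooth curve by constants outside $[0,N]$.

*The map.* Fix three smooth monotone functions:

- $\chi$ equals 1 up to $1/16$ and 0 from $1/4$ on;
- $\lambda$ equals 0 up to $1/2$ and 1 from 1 on;
- $\varsigma$ equals $-J$ up to 1 and $J$ from 2 on.

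Put $\omega_i(z)=\chi(\|z-u_i\|^2)$, $\Omega=\sum_i\omega_i$ and $\iota=\sum_i i\,\omega_i/\Omega$. Define

$$
T(z)=(1-\lambda(\Omega))\,u_0+\lambda(\Omega)\,u\big(\iota+\varsigma(\Omega)\big),
$$

with $T=u_0$ where $\Omega\le1/2$. This map is smooth, and $\|T\|\le1$.

Call $i$ *active* if $\|z-u_i\|\le1/2$. On $\mathcal E$, active indices differ by less than $K$. Only active indices contribute to $\Omega$ and its derivatives. For a fixed active $i_0$, we can write $\iota=i_0+\sum_i(i-i_0)\omega_i/\Omega$. These facts give universal bounds on the first two derivatives of $T$.

*Approximate fixed points.* Assume $\mathcal E$ and $\|z-T(z)\|\le1/8$. If $T(z)$ lies on the curve, then $z$ is within $1/4$ of two consecutive points $u_i$, so $\Omega\ge2$.

Suppose that $\Omega<1$. By this observation $T(z)\ne u_0$, so $\Omega>1/2$ and $\iota>J$. Then $T(z)$ is a convex combination of points $u_j$ with $j\le\iota-K$. Some active index $i$ is at least $\iota$. It satisfies $\langle u_i,T(z)\rangle\le1/8$ and $\langle u_i,z\rangle\ge1/2$, a contradiction.

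Hence $\Omega\ge1$, and $T(z)$ lies on the curve. It follows that $\Omega\ge2$ and $T(z)=u(\iota+J)$. If $\iota+J<N$, the index $\lceil\iota+J\rceil$ is active. Some other active index is at most $\iota$, which is impossible. Thus $T(z)=u_N$, and $\|z-u_N\|\le1/8$.

*Queries.* Fix the algorithm's random seed, and count its output as its last query, so that there are at most $n$ queries. Let $T^{(k)}$ be defined like $T$, but without the terms $\omega_i$ for $i>k$. It depends only on $u_0,\dots,u_{k+J}$.

Consider a modified run in which query $j$ is answered with $T^{(jD)}$. Its $j$th query $z_j$ is independent of each $u_i$ with $i>jD$. The event $\|z_j-u_i\|\le1/2$ requires $\langle z_j/\|z_j\|,u_i\rangle\ge1/3$, so it has probability at most $e^{-d/18}$.

With probability at least $1-nNe^{-d/18}=1-o(1)$, none of these events occurs. In that case $T=T^{(jD)}$ near every $z_j$, so the modified and true runs coincide. The output is then farther than $1/2$ from $u_N$. Conditioning the distribution of $T$ on $\mathcal E$ completes the proof. ∎

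### A.7. Proofs of Theorems 2(b) and 1(c)

Take $\mathcal A,H_r,t,\ell,r_0,a,b$ from Lemma 2 and $T$ from Lemma 3. Define

$$
z=\frac{\theta_a}{t_a},\qquad \xi=\frac{\theta_b}{t_b}-z,\qquad \varphi(\xi)=\frac{\xi}{\sqrt{1+\|\xi\|^2}},\qquad
g=\langle\xi,z\rangle-\langle\varphi(\xi),T(z)\rangle .
$$

The Hessian of $g$ is bounded independently of $d$. Let

$$
f_r=\frac12+\frac12\sum_{i,j\in S_r\cap\mathcal A}(H_r)_{ij}\langle\theta_i,\theta_j\rangle+\frac m2\sum_{i\in S_r\setminus\mathcal A}\|\theta_i\|^2+\delta\,\mathbf 1\{r=r_0\}\,g. \tag{7}
$$

The eigenvalue bounds in Lemma 2 are strict. So for a small $\delta>0$ independent of $d$, Assumption 2 holds and the quadratic part of each $f_r$ is nonnegative. Then $f_r\ge1/2-\delta>0$ and $f_r(0)=1/2$, so Assumption 1 also holds.

Outside $\mathcal A$, we have $G_i=m\theta_i$. On $\mathcal A$,

$$
G_{\mathcal A}=(A\otimes I)\theta_{\mathcal A}+\delta V,\qquad
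V_b=\frac{w_{br_0}}{t_b}\,g_\xi,\qquad V_a=\frac{w_{ar_0}}{t_a}\,(g_z-g_\xi), \tag{8}
$$

and the other blocks of $V$ vanish. The partial gradients are

$$
g_\xi=z-D\varphi(\xi)T(z),\qquad g_z=\xi-DT(z)^\top\varphi(\xi).
$$

Put $e_1=\|\theta_{\mathcal A}-t\otimes z\|$ and $e_2=\|z-T(z)\|$. Since $\|\xi\|\le Ce_1$, $\varphi(0)=0$ and $D\varphi(0)=I$,

$$
\|g_\xi-(z-T(z))\|+\|g_z\|\le Ce_1. \tag{9}
$$

The vector $\theta_{\mathcal A}-t\otimes z$ vanishes in block $a$. By Lemma 2(i), $A$ is injective on vectors whose entry $a$ is zero. Thus (8) and (9) give

$$
e_1\le C\|(A\otimes I)\theta_{\mathcal A}\|\le C\big(\|G_{\mathcal A}\|+\delta e_1+\delta e_2\big).
$$

Multiplying (8) by $\ell^\top$ removes the linear term and leaves $\delta(\beta g_\xi+\ell_aw_{ar_0}g_z/t_a)$. Since $\beta\ne0$, (9) gives

$$
e_2\le C\big(\|G_{\mathcal A}\|/\delta+e_1\big).
$$

These constants do not depend on $\delta$ or $d$. Fixing $\delta$ small enough, the last two inequalities imply $e_2\le C\|G_{\mathcal A}\|/\delta$.

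Hence, for some $\epsilon_0>0$ independent of $d$, every $\epsilon_0$-calibrated point satisfies $\|z-T(z)\|\le1/8$. A query to (7) can be answered with one query to $T$, so Lemma 3 gives the lower bound.

By Brouwer's theorem, $T$ has a fixed point $z^*$ in the unit ball. By (8) and (9), the point with $\theta_{\mathcal A}=t\otimes z^*$ and all other blocks zero is calibrated. Its norm is at most one. This proves Theorem 2(b).

For an incoherent pattern, Lemma 1 gives $\kappa^*<\infty$. Theorem 1(c) follows by taking any $\kappa>\kappa^*$. ∎

### A.8. Proofs of Theorem 2(c) and Corollary 2

Use (7) with $d=1$ and $T=0$, and replace $\delta$ by a small real $s$ of either sign. Denote the resulting Hessians by $H_{r,s}$. Since $n_r\ge|S_r|$, there are design matrices $X_r$ with $2X_r^\top X_r/n_r=H_{r,s}$. They define a linear simulator satisfying Assumption 2.

For any data, $G$ is affine. Its matrix is $A_s=A+sV_0$ on $\mathcal A$ and $mI$ on the other blocks, where (8) gives $\ell^\top V_0t=\beta$. The adjugate of $A$ is a nonzero multiple of $t\ell^\top$, so the derivative of $\det A_s$ at $s=0$ is nonzero. Choose the sign of $s$ so that $\det A_s<0$. The calibrated point is then unique.

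We may ignore the decoupled blocks outside $\mathcal A$. One sweep multiplies the error by $I-W^{-1}A_s$, where $W$ is triangular in the visiting order, with diagonal entries

$$
W_{bb}=\frac{(A_s)_{bb}}{1-(1-\alpha_b(A_s)_{bb})^{M_b}}>0 .
$$

For exact minimization, $W_{bb}=(A_s)_{bb}>0$. In both cases $\det(W^{-1}A_s)<0$, so $W^{-1}A_s$ has a negative real eigenvalue. The sweep matrix therefore has an eigenvalue greater than one. The iterates diverge from every start outside a proper affine subspace, which proves Theorem 2(c). ∎

For Corollary 2, let $X_{rb}$ denote the columns of $X_r$ belonging to block $b$, and let $\varepsilon^{(r)}$ be the errors in regime $r$. Then

$$
G_b(\theta^\circ)=-\sum_r\frac{2w_{br}}{n_r}X_{rb}^\top\varepsilon^{(r)},\qquad
\mathbb E\|G(\theta^\circ)\|^2\le\frac{2\sigma^2p}{n_{\min}} .
$$

If $\kappa<\kappa^*$, (5) gives $\|\hat\theta-\theta^\circ\|_v\le\|G(\theta^\circ)\|_v/(m(1-\rho))$. This proves the upper bound.

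If $\kappa>\kappa^*$, use the designs just constructed. From $A_s(\hat\theta-\theta^\circ)_{\mathcal A}=-G_{\mathcal A}(\theta^\circ)$ and $\ell^\top A=0$, we get

$$
|\ell^\top G_{\mathcal A}(\theta^\circ)|\le C|s|\,\|\hat\theta-\theta^\circ\| .
$$

The second moment of the left side is

$$
\sum_r\frac{2\sigma^2}{n_r}(D_r\ell)^\top H_{r,s}(D_r\ell)\ \ge\ \frac{2\sigma^2}{\kappa}\sum_r\frac{\|D_r\ell\|^2}{n_r}>0 .
$$

This lower bound does not depend on $s$. Hence $\mathbb E\|\hat\theta-\theta^\circ\|^2\to\infty$ as $s\to0$. ∎
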